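# A counting proof of the variance and bias formulas for local linear smoothing with low design density

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hall, Marron, Neumann and Titterington (1997) expanded the conditional variance and bias of a local linear smoother, almost surely and uniformly on $(0,1)$. Their design points are independent, with a continuous density that is positive inside the interval and behaves like a nonnegative power at each end. Their target function has a uniformly continuous second derivative. We give a short, self-contained proof whose only probabilistic estimate is a binomial tail bound for the number of points in an interval. The kernel may be any nontrivial, nonnegative, symmetric, Riemann integrable function supported in $[-1,1]$. The bandwidth need only tend uniformly to zero, with the expected number of points per window growing uniformly faster than $\log n$. A square is missing from the printed condition on the ridge parameter, and without it the bias formula is false. We prove the theorem under the condition used in the original proof, show that this condition cannot be weakened, and give expansions for an arbitrary ridge.

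*Key words and phrases.* Binomial counts, boundary effects, design density, local linear smoothing, ridge parameter.

## 1. Introduction

This paper concerns local linear regression when the design density may fall to zero at the ends of its support, as commonly happens when a multivariate design is projected onto a line. Theorem 2.1 of Hall, Marron, Neumann and Titterington (1997), referred to below as HMNT, gives the leading terms of variance and bias throughout the support. The difficulty is that the kernel sums defining the estimator are small near the ends. Their errors must therefore be controlled relative to the local size of the density, at all points at once.

HMNT estimate the kernel sums directly. They bound moments of every order by Rosenthal's inequality, apply Markov's inequality on a finite net, and use Hölder continuity of the kernel to pass from the net to the whole interval. They then adapt the argument to two further sums arising from Taylor remainders. The published proof is an outline, with details deferred to a research report that we have not seen.

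We estimate only the number of design points in an interval. One inequality, involving neither the kernel, the bandwidth nor the target function, holds eventually for all intervals simultaneously. The rest of the proof is deterministic: a kernel sum is squeezed between two linear combinations of counts, and the two formulas are read off from the weights. In the process we find that HMNT's ridge condition needs a correction, described in Section 3.

Among related work, Gaïffas (2005) obtains minimax rates at a single point where the design density degenerates, and Gaïffas (2009) studies sup-norm rates for inhomogeneous designs. Chai, Duan, Fan and Wang (2026) analyze local polynomial fitting when the density is bounded below by a power of the distance to the boundary. Einmahl and Mason (2005) and Dony, Einmahl and Mason (2006) control kernel sums uniformly in location and bandwidth, using Talagrand's inequality and entropy bounds. The local polynomial results of the latter paper require a density that is positive on a neighborhood of the interval of estimation. We know of no proof of the full HMNT theorem other than the original.

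The tools used here are classical. The tail bound is that of Chernoff (1952). Uniform estimates for counts in small sets appear in Devroye and Wagner (1977) and Stute (1982). The passage from intervals to Riemann integrable functions is the equidistribution argument of Weyl (1916), and step-function approximation of kernels is familiar from density estimation [Bertrand-Retali (1978), Devroye and Wagner (1980)]. Bounding a Taylor remainder through the sum of absolute weights is also standard [Tsybakov (2009), Section 1.6]. The formulas, and the normalized moments in which they are expressed, are HMNT's. Our contribution is to show that these tools suffice for the whole theorem.

Section 2 states the result and compares it with the original. Section 3 discusses the ridge parameter. Section 4 contains the proof.

## 2. The variance and bias expansions

Let $x_1,x_2,\ldots$ be independent with density $f$ on $(0,1)$, extended by zero elsewhere, and let $Y_i=m(x_i)+\varepsilon_i$. Given a kernel $K$, a bandwidth $h=h_n(x)>0$ and a ridge parameter $\delta=\delta_n(x)\ge0$, put

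$$
s_k=\sum_{i=1}^n K\Big(\frac{x-x_i}{h}\Big)(x-x_i)^k,\qquad
t_i=K\Big(\frac{x-x_i}{h}\Big)\{s_2-(x-x_i)s_1\}.
$$

The local linear estimator, in the ridged form of Fan (1993), is

$$
\widehat m(x)=\frac{\sum_{i=1}^n t_iY_i}{\sum_{i=1}^n t_i+\delta}.
$$

Its mean and variance are always conditional on the design. Write $x\circ h=x\vee h$ if $x\le\frac12$, and $x\circ h=x\wedge(1-h)$ otherwise. The effective local sample size is

$$
\lambda=\lambda_n(x)=nh\,f(x\circ h).
$$

Our conditions are numbered to match those of HMNT.

**(2.1)** The density $f$ is continuous and positive on $(0,1)$. As $x\downarrow0$, $f(x)\sim c_1x^{\alpha_1}$ and $f(1-x)\sim c_2x^{\alpha_2}$, where $c_1,c_2>0$ and $\alpha_1,\alpha_2\ge0$.

**(2.2)** The derivative $m''$ is bounded and uniformly continuous on $(0,1)$.

**(2.3)** Given the design, the errors are uncorrelated, with mean zero and variance $\sigma^2>0$.

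**(2.4)** The kernel $K$ is nonnegative, symmetric, zero outside $[-1,1]$ and Riemann integrable (hence bounded), with $\int K>0$.

**(2.5)** Uniformly in $0<x<1$, $h\to0$ and $\lambda/\log n\to\infty$.

**(2.6)** Uniformly in $0<x<1$, $\delta/(\lambda^2h^4)\to0$.

To define the leading terms, let $y_+^\alpha$ equal $y^\alpha$ for $y>0$ and $0$ for $y\le0$, even when $\alpha=0$. For $x\le\frac12$ take $(\alpha,z)=(\alpha_1,x/h)$, and for $x>\frac12$ take $(\alpha,z)=(\alpha_2,(1-x)/h)$. Set

$$
g(u)=\{(1\wedge z)-(1\wedge z^{-1})u\}_+^{\alpha},\qquad
q_{lk}=\int_{-1}^1u^kK(u)^l g(u)\,du,\qquad
d=q_{10}q_{12}-q_{11}^2,
$$

$$
v=v(x,h)=(q_{12}^2q_{20}-2q_{11}q_{12}q_{21}+q_{11}^2q_{22})/d^2,\tag{2.7}
$$

$$
b=b(x,h)=(q_{12}^2-q_{11}q_{13})/d.\tag{2.8}
$$

These are the functions $v$ and $b$ of HMNT. We shall see that they are bounded, and that $d$ lies between two positive constants.

**Theorem 2.1.** *Let $f$ satisfy (2.1). There is a set of design sequences, having probability 1 and depending only on $f$, on which the following statements hold whenever (2.2)–(2.5) are satisfied. Every $o(1)$ term is uniform in $0<x<1$.*

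(a) *Under (2.6),*

$$
\operatorname{var}\{\widehat m(x)\}=\sigma^2\{nhf(x\circ h)\}^{-1}\{v(x,h)+o(1)\},\tag{2.9}
$$

$$
E\{\widehat m(x)\}-m(x)=\tfrac12h^2\{m''(x)\,b(x,h)+o(1)\}.\tag{2.10}
$$

(b) *For an arbitrary ridge $\delta\ge0$,*

$$
\operatorname{var}\{\widehat m(x)\}=\theta^2\sigma^2\lambda^{-1}\{v+o(1)\},\qquad
E\{\widehat m(x)\}=\theta\big[m(x)+\tfrac12h^2\{m''(x)b+o(1)\}\big],
$$

*where $\theta^{-1}=1+\delta\big/\big[\lambda^2h^2\{d+o(1)\}\big]$.*

(c) *If $m\equiv1$, then (2.10) holds only if (2.6) does.*

**Remark 2.1** (Relation to the original conditions). Conditions (2.1)–(2.3) are those of HMNT. Their kernel is Hölder continuous and, implicitly, not identically zero, so it satisfies (2.4). Their bandwidth condition is that, for some $\eta>0$ and uniformly in $x$,

$$
h=O(n^{-\eta}),\qquad (h\rho)^{-1}=O(n^{1-\eta}),\qquad\text{where }\rho=(x\vee h)^{\alpha_1}\wedge\{(1-x)\vee h\}^{\alpha_2}.
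$$

If $x\le\frac12$ and $h\le\frac14$, the second entry of this minimum lies in $[2^{-\alpha_2},1]$ and the first is at most 1. Hence $\rho\asymp(x\vee h)^{\alpha_1}\asymp f(x\circ h)$, where $\asymp$ means that the ratio lies between two positive constants. The right half is symmetric. Thus $\lambda\asymp nh\rho$, and their condition gives $\lambda\ge cn^\eta$ for some $c>0$ and all large $n$. This implies (2.5).

**Remark 2.2** (Scope). No regularity of $h$ as a function of $x$ is needed. Since the exceptional set depends only on $f$, the bandwidth may also depend on the design. Bandwidths that depend on the responses, which are the subject of Section 3 of HMNT, are not considered here.

## 3. The role of the ridge parameter

By Remark 2.1, condition (2.6) is equivalent to

$$
\delta=o(n^2h^6\rho^2)\quad\text{uniformly in }x.
$$

This is the condition imposed in Step (v) of HMNT's proof. Their displayed condition (2.6) has $\rho$ in place of $\rho^2$. The two agree when $\alpha_1=\alpha_2=0$, but in general the displayed version is too weak.

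For an example, take

$$
f(x)=2x,\qquad m\equiv1,\qquad K(u)=(1-|u|)_+,\qquad h=n^{-1/5},\qquad \delta=n^2h^8.
$$

Here $\rho=x\vee h\ge h$. HMNT's bandwidth condition holds with $\eta=\frac15$, and $\delta/(n^2h^6\rho)\le h\to0$, so all the printed hypotheses are met. At $x=h$ we have $\lambda=2nh^2$ and $g(u)=1-u$ on $[-1,1]$. Therefore $q_{10}=1$, $q_{12}=-q_{11}=\frac16$ and $d=\frac5{36}$. Since $\delta/(\lambda^2h^2)=h^2/4$, part (b) gives

$$
E\{\widehat m(h)\}-1\sim-\tfrac95h^2,
$$

whereas (2.10) would make the left side $o(h^2)$.

So the square must be restored. Part (c) shows that no weaker condition on the ridge alone will do, and part (b) gives the correct expansions for every ridge, including all those allowed by the printed condition.

## 4. Proof of Theorem 2.1

Only Step (i) involves the randomness of the design.

*Step* (i). *Counts in intervals.* For an interval $I$, let $N(I)$ be the number of $i\le n$ with $x_i\in I$, and let $\mu(I)=n\int_If$. We claim that, with probability 1, for each rational $\epsilon\in(0,1)$ and all sufficiently large $n$,

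$$
|N(I)-\mu(I)|\le\epsilon\mu(I)+5\epsilon^{-1}\log n\qquad\text{for every interval }I.\tag{4.1}
$$

Fix $I$ and $\epsilon$, and let $t=\pm\epsilon$. Since $N=N(I)$ is binomial with mean $\mu=\mu(I)$,

$$
Ee^{t(N-\mu)}=e^{-t\mu}\{1+(e^t-1)\mu/n\}^n\le e^{\mu(e^t-1-t)}\le e^{\epsilon^2\mu}.
$$

Markov's inequality gives $P\{t(N-\mu)>\epsilon^2\mu+4\log n\}\le n^{-4}$. Hence

$$
|N-\mu|\le\epsilon\mu+4\epsilon^{-1}\log n\tag{4.2}
$$

except with probability at most $2n^{-4}$. There are at most $n^2$ grid intervals $(j/n,k/n]$ with $0\le j<k\le n$. By the Borel–Cantelli lemma, almost surely (4.2) holds for all of them once $n$ is large.

Any interval $I\subseteq(0,1)$ lies between two grid intervals, the smaller possibly empty, whose lengths are within $2/n$ of that of $I$. Their $\mu$-values are within $2M$ of $\mu(I)$, where $M=\sup f<\infty$. Monotonicity of $N$ now gives (4.2) for $I$, with $4M$ added to the right side. This proves (4.1), since eventually $4M\le\log n$, and intersecting an interval with $(0,1)$ changes neither $N$ nor $\mu$.

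Fix, once and for all, a design sequence with property (4.1). It suffices to treat $0<x\le\frac12$. Indeed, reflection about $\frac12$ preserves (4.1), interchanges $\alpha_1$ and $\alpha_2$, and leaves $\lambda$ and each $t_i$ unchanged. From now on $\alpha=\alpha_1$, $n$ is so large that $h\le\frac14$, and all order terms are uniform in $0<x\le\frac12$.

*Step* (ii). *The density within a window.* By (2.1), $f(y)=y^\alpha\ell(y)$ on $(0,\frac34]$, where $\ell$ is continuous and positive on the closed interval $[0,\frac34]$. For $|u|\le1$,

$$
\frac{x-hu}{x\vee h}=(1\wedge z)-(1\wedge z^{-1})u.
$$

Both coefficients on the right lie in $(0,1]$, and one of them equals 1. Therefore

$$
0\le g\le2^\alpha\ \text{ on }[-1,1],\qquad g(u)\ge|u|^\alpha\ \text{ on }[-1,0).\tag{4.3}
$$

If $x-hu\le0$, then $f(x-hu)=g(u)=0$. Otherwise the ratio $f(x-hu)/f(x\vee h)$ equals $g(u)\,\ell(x-hu)/\ell(x\vee h)$, and the two arguments of $\ell$ differ by at most $2h$. Uniform continuity of $\log\ell$ thus yields

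$$
f(x-hu)/f(x\vee h)=g(u)+o(1)\qquad\text{uniformly in }|u|\le1.\tag{4.4}
$$

*Step* (iii). *From counts to sums.* Put $u_i=(x-x_i)/h$. We show that, for every fixed Riemann integrable $\varphi$ on $[-1,1]$,

$$
\lambda^{-1}\sum_{i\le n:\,|u_i|\le1}\varphi(u_i)=\int_{-1}^1\varphi g+o(1).\tag{4.5}
$$

If $\varphi$ is the indicator of an interval $J$, the left side is $N(I)/\lambda$ with $I=x-hJ$. By (4.3) and (4.4),

$$
\mu(I)/\lambda=\int_Jg+o(1)\le2^{\alpha+1}+o(1).
$$

Dividing (4.1) by $\lambda$ and using (2.5), we get $|N(I)-\mu(I)|/\lambda\le2^{\alpha+1}\epsilon+o(1)$. As $\epsilon$ is arbitrarily small, (4.5) holds for indicators of intervals, and so for step functions.

For general $\varphi$ and any $\gamma>0$, choose step functions $\varphi_-\le\varphi\le\varphi_+$ with $\int(\varphi_+-\varphi_-)\le\gamma$. Both sums and integrals are monotone in $\varphi$, and $g\le2^\alpha$. So the error in (4.5) is at most $2^\alpha\gamma+o(1)$ in absolute value, which proves the claim.

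In particular, for $l=1,2$ and $0\le k\le3$,

$$
Q_{lk}:=\lambda^{-1}\sum_{i=1}^n u_i^kK(u_i)^l=q_{lk}+o(1).\tag{4.6}
$$

*Step* (iv). *The weights.* By (4.3), the $q_{lk}$ are bounded, and

$$
\begin{aligned}
2d&=\int_{-1}^1\!\int_{-1}^1(u-u')^2K(u)K(u')g(u)g(u')\,du\,du'\\
&\ge\int_{-1}^0\!\int_{-1}^0(u-u')^2K(u)K(u')|uu'|^\alpha\,du\,du'.
\end{aligned}
$$

The last integral does not depend on $x$ or $n$, and it is positive because $\int_{-1}^0K=\frac12\int K>0$. Thus $v$ and $b$ are bounded, and

$$
D:=Q_{10}Q_{12}-Q_{11}^2=d+o(1)
$$

lies between two positive constants for large $n$.

Since $s_k=\lambda h^kQ_{1k}$, we have $t_i=\lambda h^2K(u_i)(Q_{12}-u_iQ_{11})$ and $\sum t_i=\lambda^2h^2D$. Consequently

$$
\widehat m(x)=\theta\sum a_iY_i,\qquad
a_i=\frac{K(u_i)(Q_{12}-u_iQ_{11})}{\lambda D},\qquad
\theta^{-1}=1+\frac{\delta}{\lambda^2h^2D}.\tag{4.7}
$$

Note that $a_i=0$ unless $|u_i|\le1$. Summing over $i$ and using (4.6) gives

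$$
\begin{aligned}
\sum a_i&=1,\qquad\sum a_iu_i=0,\\
\sum a_iu_i^2&=(Q_{12}^2-Q_{11}Q_{13})/D=b+o(1),\\
\lambda\sum a_i^2&=(Q_{12}^2Q_{20}-2Q_{11}Q_{12}Q_{21}+Q_{11}^2Q_{22})/D^2=v+o(1),\\
\sum|a_i|&\le Q_{10}(Q_{12}+|Q_{11}|)/D=O(1).
\end{aligned}\tag{4.8}
$$

*Step* (v). *Variance and bias.* By (2.3), (4.7) and (4.8),

$$
\operatorname{var}\{\widehat m(x)\}=\theta^2\sigma^2\sum a_i^2=\theta^2\sigma^2\lambda^{-1}\{v+o(1)\}.
$$

Let $\omega$ be the modulus of continuity of $m''$. For $|u_i|\le1$, Taylor's theorem gives

$$
m(x_i)=m(x)-hu_i\,m'(x)+\tfrac12h^2\{u_i^2m''(x)+r_i\},\qquad|r_i|\le\omega(h)=o(1).
$$

Multiply by $\theta a_i$ and sum. Since $|\sum a_ir_i|\le\omega(h)\sum|a_i|=o(1)$, we obtain from (4.8)

$$
E\{\widehat m(x)\}=\theta\big[m(x)+\tfrac12h^2\{m''(x)b+o(1)\}\big].
$$

This proves (b).

Since $D$ lies between positive constants and $h\to0$, (4.7) shows that (2.6) is equivalent to $\theta=1+o(h^2)$. By (2.2), $m$ and $m''$ are bounded, so (a) follows from (b). Finally, if $m\equiv1$ the bias is exactly $\theta-1$, and (2.10) says precisely that $\theta=1+o(h^2)$. This proves (c). $\square$
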